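# Sharp Dimension-Free Rates for Pushforward Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pushforward quantization compresses a data distribution $\mu$ into $K$ weighted seeds, which a reverse diffusion then decodes. Tan and Slade bound the error by $O(K^{-1/d})$ in ambient dimension $d$, and suggest that the manifold hypothesis should give more. We determine how far the rate can be improved uniformly in $d$. Our setting is compactly supported data, the exact reverse SDE run to time zero, and the Wasserstein-1 error of the decoded law.

For a fixed support radius and noise level, $O(K)$ positively weighted seeds achieve error $O(\mathcal G_K(\mu)/\sqrt K)$, where $\mathcal G_K(\mu)$ is the $K$-means distortion of the clean data. This is optimal in the worst case. For data whose distortion is at most of order $K^{-2/m}$, the minimax error over all ambient dimensions is $K^{-1/2-2/m+o(1)}$. The same holds for bounded Lipschitz images of $m$-dimensional latent variables with bounded second moment. The lower bounds allow arbitrary data-dependent seeds. Under the stronger assumption of $m$-dimensional covering numbers, we place the exponent between $1/2+2/m$ and $1/2+5/m$.

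## 1 Introduction

Dataset distillation replaces a training distribution by a small weighted summary that gives nearly the same loss gradients. Disentangled methods store the summary as initial points, or *seeds*, of a generative diffusion (Su et al., 2024). The quality of the seeds is therefore determined by the distribution obtained after decoding. This work asks how accurate that distribution can be when the $K$ seeds and their weights are chosen as well as possible.

### 1.1 Quantizing the noisy marginal

Tan and Slade (2026) take the seeds to be an optimal quantizer of the noisy marginal $\mu_T$. They show that the reverse SDE, stopped at time $\delta>0$, approximates expectations of Lipschitz functions with error at most
$$C\,\mathcal G_K(\mu_T)^{1/2}=O(K^{-1/d}).\tag{1}$$
Here $\mathcal G_K$ is the optimal quadratic distortion, and their constant $C$ diverges as $\delta\to0$. Since $\mu_T$ has a density on $\mathbb R^d$, the exponent in (1) does not reflect any low-dimensional structure of the data. They propose exploiting the manifold hypothesis as future work.

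Intrinsic dimension is known to control the number of discretization steps of a diffusion sampler (Aghapour and Bayraktar, 2026; Wainwright, 2026). The number of seeds is a different resource, which matters even when the SDE is solved exactly.

### 1.2 Sampling, thinning and mixture approximation

Approximating the output of a channel from few inputs is the resolvability problem of Wyner (1975) and Han and Verdú (1993). When the relevant second moments are bounded, random inputs give the rate $K^{-1/2}$, as in Maurey's argument (Pisier, 1981). Makovoz (1996) improves Maurey's rate using a cover of the dictionary. Hayakawa, Oberhauser and Lyons (2022) construct positive quadratures by matching finitely many test functions exactly. Our upper bound combines these two mechanisms, with a count of fractional coordinates in the manner of Beck and Fiala (1981).

Ma, Wu and Yang (2024) prove lower bounds for scalar Gaussian mixtures through the rank of moment matrices. Rank bounds for cubature go back to Stroud (1960). We also use Warren's (1968) count of sign patterns, as Alon, Frankl and Rödl (1985) did for low-rank matrices and Goldberg and Jerrum (1995) did for VC dimension. The new difficulty is that the obstruction must be visible on a data set of low intrinsic dimension, while the seeds have $Kd$ free coordinates. We know of no earlier matching bounds for this problem.

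Our contributions are the following.

1. Theorem 1 replaces $\mathcal G_K(\mu_T)^{1/2}$ in (1) by $\mathcal G_K(\mu)/\sqrt K$, using $O(K)$ different seeds. It holds at $\delta=0$, with no explicit dependence on $d$.
2. Theorem 2 matches this bound up to a universal constant, for supports covered by balls at the noise scale or contained in one smaller ball.
3. Theorem 3 identifies the minimax exponent $1/2+2/m$ for two notions of intrinsic dimension $m$. Its main ingredient is a set of only $K^{1+\eta}$ points on which any $K$ seeds have error at least $K^{-1/2-\eta}$.

Section 2 sets up the problem. Section 3 states the results and describes the seeds, and Section 4 presents the hard examples. Proofs are in the appendices.

## 2 Background

All data distributions are compactly supported probability measures on some $\mathbb R^d$. We write $\varphi_t$ for the density of $N(0,tI)$, put $\varphi=\varphi_1$, and let $Z$ be a standard Gaussian vector with law $\gamma$. The Wasserstein-1 distance $W_1$ is the largest difference in expectation over $1$-Lipschitz functions, which is the error measured in (1).

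### 2.1 Optimal quantization and intrinsic dimension

The optimal distortion of $\mu$ at level $k$ is
$$\mathcal G_k(\mu)=\min_{z_1,\dots,z_k}\int\min_j|x-z_j|^2\,\mu(dx).$$
Let $\mathcal N(\mu,r)$ be the least number of closed balls of radius $r$ that cover $\operatorname{supp}\mu$.

**Definition 1.** Fix an integer $m\ge1$ and $R>0$. The following classes contain measures in every ambient dimension, each supported in a ball of radius $R$.

- $\mathcal Q_m(R)$ consists of the measures with $\mathcal G_k(\mu)\le R^2k^{-2/m}$ for all $k\ge1$.
- $\mathcal L_m(R)$ consists of the laws of $\Gamma(\zeta)$, where $\zeta\in\mathbb R^m$, $\mathbb E|\zeta|^2\le1$, and $\Gamma$ is an $R$-Lipschitz map into a ball of radius $R$.
- $\mathcal C_m(R)$ consists of the measures with $\mathcal N(\mu,r)\le(R/r)^m$ for all $0<r\le R$.

The first condition is a uniform version of quantization dimension (Graf and Luschgy, 2000), and the second is a latent variable model. Any measure on a compact $m$-dimensional $C^1$ submanifold lies in $\mathcal C_m(R)$ for some $R$. Taking $r=Rk^{-1/m}$ shows that $\mathcal C_m(R)\subset\mathcal Q_m(R)$. All three classes increase with $R$.

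### 2.2 Score-based diffusion

Let $X_t=X_0+B_t$, where $X_0\sim\mu$ and $B$ is an independent Brownian motion. Write $\mu_t$ for the law of $X_t$ and $p_t$ for its density. The reverse SDE with the exact score is the Doob transform of Brownian motion by $p_t$. Started at time $T$ from a probability measure $\nu=\sum_iw_i\delta_{y_i}$, its law at time $\delta\in[0,T)$ is
$$\nu_\delta(dx)=\sum_iw_i\frac{\varphi_{T-\delta}(x-y_i)}{p_T(y_i)}\,\mu_\delta(dx).\tag{2}$$
At $\delta=0$ this is a mixture of posteriors of $X_0$ given $X_T=y_i$. It is the limit of $\nu_\delta$ as $\delta\to0$, even for singular $\mu$.

**Definition 2.** The *pushforward quantization error* is
$$\mathcal E_K(\mu)=\inf\{W_1(\nu_0,\mu):\nu\text{ is a probability measure with at most }K\text{ atoms}\}.$$

The Ornstein–Uhlenbeck process can be written as $e^{-t/2}(X_0+B_{e^t-1})$. All our results therefore apply to it with $T$ replaced by $e^T-1$.

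The problem is invariant under translations. Dividing all lengths by $\sqrt T$ reduces it to $T=1$ and divides the error by $\sqrt T$. For $T=1$, define
$$\mathcal H_K=\Big\{\sum_{i=1}^Kb_i\varphi(x-y_i):b_i\ge0\Big\}=\Big\{e^{-|x|^2/2}\sum_{i=1}^Ka_ie^{y_i\cdot x}:a_i\ge0\Big\},$$
where the $y_i\in\mathbb R^d$ are arbitrary. Substituting $w_i=b_ip_1(y_i)$ in (2) gives
$$\mathcal E_K(\mu)=\inf\Big\{W_1(h\mu,\mu):h\in\mathcal H_K,\ \int h\,d\mu=1\Big\}.\tag{3}$$

We work at $\delta=0$ because $\mu_\delta$ is full-dimensional for $\delta>0$. The next proposition transfers the upper bounds, up to an arbitrarily small additive error, to sufficiently small $\delta$. It does the same for the lower bounds up to a constant factor.

**Proposition 1.** Let $0<\delta<T$, let $Y\sim\nu$, and let $X$ be drawn from the posterior given $X_T=Y$. Then
$$W_1(\nu_\delta,\mu_\delta)\le W_1(\nu_0,\mu)+\frac\delta T\big(\mathbb E|Y-X|+\sqrt{Td}\big).$$
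If $\mu$ has finite support and its smallest atom has mass $\mu_*$, then
$$W_1(\nu_\delta,\mu_\delta)\ge\tfrac12W_1(\nu_0,\mu)-\sqrt{\delta d}-\sqrt{\delta\log(1/\mu_*)}.$$

*Proof.* See Appendix F.

**Remark 1.** As in (1), the error concerns the law of the decoded output. Drawing finitely many images from that law adds a sampling error, which we do not study.

## 3 The Optimal Pushforward Error

The first result bounds the error by the distortion of the clean data.

**Theorem 1.** Let $\mu$ be compactly supported, $T>0$ and $k\ge1$.

(a) For every $r>0$,
$$\mathcal E_{3k+1}(\mu)\le e^{(1+r/\sqrt T)^2}\sqrt{\frac{2\,\mathcal N(\mu,r)}{Tk}}\;\mathcal G_k(\mu).$$

(b) If $\mu$ is supported in a ball of radius $R\le\sqrt T$, then
$$\mathcal E_{6k+2}(\mu)\le\frac{3R}{T}\,\frac{\mathcal G_k(\mu)}{\sqrt k}.$$

Taking $r$ to be the radius of the support in (a) gives a constant independent of $d$ at every noise level. Taking $r=\sqrt T$ replaces the exponential factor by a covering number.

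**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $1\le N\le K$ be integers, $0<r\le\sqrt T$ and $0<g\le r^2$. Then some finitely supported $\mu$, in dimension at most $CK/N$, satisfies
$$\mathcal N(\mu,r)\le N,\qquad\mathcal G_N(\mu)\le g,\qquad\mathcal E_K(\mu)\ge c\,\frac rT\sqrt{\frac NK}\;g.$$

With $N=1$, this shows that Theorem 1(b) is sharp up to a universal factor. With $r=\sqrt T$, it shows the same for Theorem 1(a) at that radius, whenever $k\ge N$.

Theorem 2 constrains the distortion at one level only. A bound on intrinsic dimension constrains it at every level, and might therefore allow a better exponent. Our main result shows that it does not.

**Theorem 3.** Fix $m\ge1$ and $R,T,\eta>0$. There is $C=C(m,R,T)$ such that, for all sufficiently large $K$,
$$K^{-\frac12-\frac2m-\eta}\le\sup_{\mu\in\mathcal Q_m(R)}\mathcal E_K(\mu)\le CK^{-\frac12-\frac2m},$$
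$$K^{-\frac12-\frac2m-\eta}\le\sup_{\mu\in\mathcal L_m(R)}\mathcal E_K(\mu)\le CK^{-\frac12-\frac2m}(\log K)^{2/m}.$$
The lower bounds hold for measures with at most $K^{1+\eta}$ atoms in ambient dimension at most $K^\eta$.

The hard measures in Theorem 3 put a small mass on an irregular set. A covering condition excludes them, and under such a condition our bounds do not match exactly.

**Corollary 1.** There are universal constants $c,C>0$ such that the following hold.

(a) Let $\mu\in\mathcal C_m(R)$, $T\le R^2$ and $N_T=(R/\sqrt T)^m$. For $K\ge4$,
$$\mathcal E_K(\mu)\le C\sqrt T\,(K/N_T)^{-\frac12-\frac2m}.$$

(b) For all $K\ge1$ and $R,T>0$,
$$\sup_{\mu\in\mathcal C_m(R)}\mathcal E_K(\mu)\ge c\,\frac{\min(R,\sqrt T)^3}{T}\,K^{-\frac12-\frac5m}.$$

Together with $\mathcal C_m(R)\subset\mathcal Q_m(R)$, this places the exponent for $\mathcal C_m(R)$ in $[1/2+2/m,\,1/2+5/m]$ at every fixed noise level.

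**Remark 2.** The ambient dimension must grow in these lower bounds. For fixed $d,R,T$, standard moment matching makes $\mathcal E_K$ decay faster than any power of $K$ (Appendix F). Theorem 3 shows that this advantage is already lost when $d$ is an arbitrarily small power of $K$.

### 3.1 Construction of the seeds

The seeds of Theorem 1 are obtained in four steps.

1. **Clustering.** Partition the clean data into $k$ optimal Voronoi cells.
2. **Pooling.** Take a large weighted set of candidate seeds whose decoded law gives every cell its correct mass.
3. **Rounding.** Reduce the pool to $O(k)$ seeds while keeping the cell masses exact. A quadratic potential controls the error inside the cells.
4. **Weighting.** Convert the coefficients to seed weights as in (3).

The rate is a product of three factors. Mass moves only within cells, over a root mean square distance $\mathcal G_k^{1/2}$. The likelihood of a candidate varies within cells by order $\mathcal G_k^{1/2}$. Rounding averages these variations and contributes $k^{-1/2}$. We prove that such seeds exist and make no claim about running time.

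## 4 Hard Examples

Throughout this section $T=1$. Large distortion alone gives no lower bound: by (2), *every* measure on a sphere is reproduced exactly by one seed at its center. A hard example must instead prevent short exponential sums from approximating $e^{|x|^2/2}$ on its support.

Call a set *$s$-separated* if distinct points are at distance at least $s$. If $\mu$ has $s$-separated support and $h\mu$ is a probability measure, then
$$W_1(h\mu,\mu)\ge\frac s2\int|h-1|\,d\mu.\tag{4}$$
Indeed, every coupling moves a mass at least equal to the total variation distance.

### 4.1 Sums of two point sets

On points of the form $u_i+v_j$, a sum of $q$ exponentials is a matrix of rank at most $q$. We choose the inner products $u_i\cdot v_j$ to have signs that no such matrix can follow.

**Proposition 2.** Let $q\ge1$ be an integer, $D=256q$, and $0<\rho_2\le\rho_1\le1$. There is $S\in\{\pm1\}^{D\times D}$ such that the points
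$$x_{ij}=\rho_1(e_i,0)+\rho_2\big(Se_j/\sqrt D,\ e_j\big)\in\mathbb R^{2D},\qquad1\le i,j\le D,$$
together with the origin, are $\rho_2$-separated. Moreover, every $h\in\mathcal H_q$ satisfies
$$|h(x_{ij})-1|\ge\theta/3,\qquad\theta=\rho_1\rho_2/\sqrt D,$$
for at least a quarter of the pairs $(i,j)$.

*Proof.* See Appendix C.

### 4.2 Points along few lines

The preceding example uses order $K^2$ points against $K$ seeds, which is too many for Theorem 3. The next example uses almost linearly many. Its points lie along lines through the origin, and accuracy along a line forces a high-order moment of the seeds to be accurate in that direction.

**Proposition 3.** Fix an integer $n\ge1$ and $0<R\le1$. There are $c,C>0$, depending only on $n,R$, such that the following holds for all large $K$. There is a finite set $\mathcal X\subset\mathbb R^D\setminus\{0\}$, contained in the ball of radius $R$ about $0$, with
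$$D\le CK^{1/n},\qquad|\mathcal X|\le CK^{1+1/n}(\log K)^2.$$
The set $\mathcal X\cup\{0\}$ is $c(\log K)^{-2}$-separated, and every $h\in\mathcal H_K$ satisfies
$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}|h(x)-1|\ge\frac{c}{\sqrt K\,(\log K)^{4n+2}}.$$

*Proof.* See Appendix D.

The number of points is nearly the least possible.

**Corollary 2.** Every measure with at most $K$ atoms is reproduced exactly by $K$ seeds. For fixed $R,T,\eta>0$ and all large $K$, there is a uniform measure on at most $K^{1+\eta}$ points in a ball of radius $R$ with $\mathcal E_K\ge K^{-1/2-\eta}$.

## 5 Conclusion

For an exact diffusion decoder run to time zero, at fixed support radius and noise level, the worst-case error of the best $O(K)$ seeds is of order $\mathcal G_K(\mu)/\sqrt K$. This gives the dimension-free minimax exponent $1/2+2/m$ for the quantization and latent variable classes.

The exact exponent under a covering condition remains open, as does the subpolynomial factor in Theorem 3. It would also be useful to find the seeds efficiently from a learned score.

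## References

- A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
- N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
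- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 1957.
- A. H. Stroud. Quadrature methods for functions of more than one variable. *Ann. New York Acad. Sci.*, 1960.
- D. Su, J. Hou, W. Gao, Y. Tian and B. Tang. D⁴M: dataset distillation via disentangled diffusion model. *CVPR*, 2024.
- H. Y. Tan and E. Slade. Dataset distillation as pushforward optimal quantization. *ICLR*, 2026. arXiv:2501.07681.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
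- M. J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Classical Results

We use the following facts.

**(F1) Finite representation** (Richter, 1957). Given $n$ real functions integrable under a measure, some nonnegative measure with at most $n$ atoms has the same $n$ integrals.

**(F2) Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $M\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables takes at most $(8e\Delta M/v)^v$ sign patterns in $\{-1,0,1\}^M$.

**(F3) Uniform sampling** (Vapnik and Chervonenkis, 1971). Suppose a semialgebraic family of events cuts out at most $\mathsf S$ subsets of any $2M$ points. For $M\ge2/\alpha^2$ independent samples, the probability that some event has empirical frequency differing from its probability by more than $\alpha$ is at most $4\mathsf Se^{-M\alpha^2/8}$.

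**(F4) Gaussian polynomials** (Janson, 1997). A polynomial $H$ of degree at most $j$ satisfies $\mathbb EH(Z)^4\le9^j(\mathbb EH(Z)^2)^2$. For a symmetric $j$-tensor $A$ with Euclidean norm $\|A\|$, projection onto the $j$th Wiener chaos gives $\mathbb E\langle A,Z^{\otimes j}\rangle^2\ge j!\,\|A\|^2$.

**(F5) Markov's polynomial inequality.** A polynomial $P$ of degree at most $J$ satisfies $\|P'\|_\infty\le2J^2\|P\|_\infty$ on $[-1/2,1/2]$.

In Appendices B–E we rescale to $T=1$.

## B Proof of Theorem 1

We first show that exact moment matching is compatible with Maurey's rate.

**Lemma 1.** Let $\pi$ be a probability measure on $\mathbb R^d$ and let $\Phi:\mathbb R^d\to\mathbb R^k$ be integrable. Let $\Psi$ take values in a separable Hilbert space, with $\int\Psi\,d\pi=0$ and $\sigma^2=\int\|\Psi\|^2d\pi<\infty$. For every $\varepsilon>0$, some probability measure $\lambda$ with at most $3k+1$ atoms satisfies
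$$\int\Phi\,d\lambda=\int\Phi\,d\pi,\qquad\Big\|\int\Psi\,d\lambda\Big\|\le\varepsilon+\sqrt{2(\sigma^2+\varepsilon^2)/k}.$$

*Proof.* Choose a finite-rank orthogonal projection $P$ with $\int\|(I-P)\Psi\|\,d\pi\le\varepsilon$. Apply (F1) to $1$, $\|\Psi\|^2$, $\|(I-P)\Psi\|$, and the coordinates of $\Phi$ and $P\Psi$. This gives a probability measure $\sum_{i=1}^M\pi_i\delta_{y_i}$. Writing $\Psi_i=\Psi(y_i)$, we have
$$\Big\|\sum_i\pi_i\Psi_i\Big\|\le\varepsilon,\qquad\sum_i\pi_i\|\Psi_i\|^2=\sigma^2.$$
After splitting atoms into repeated copies, we may assume $\pi_i\le1/k$.

Put $\xi_i^0=k\pi_i$ and $s_i^2=\|\Psi_i\|^2+\varepsilon^2$. Let $\xi$ minimize
$$U(\xi)=\Big\|\sum_i(\xi_i-\xi_i^0)\Psi_i\Big\|^2+2\sum_i\xi_i(1-\xi_i)s_i^2$$
over $[0,1]^M$, subject to the $k+1$ linear constraints
$$\sum_i\xi_i=k,\qquad\sum_i(\xi_i-\xi_i^0)\Phi(y_i)=0.$$
Since $\xi^0$ is feasible, $U(\xi)\le U(\xi^0)\le2k(\sigma^2+\varepsilon^2)$. Thus $\lambda=k^{-1}\sum_i\xi_i\delta_{y_i}$ has the required integrals. It remains to count its atoms.

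Let $I=\{i:0<\xi_i<1\}$, and suppose $I$ is nonempty. The directions $v\in\mathbb R^I$ that preserve the constraints form a space of dimension at least $|I|-k-1$. The second derivative of $U$ in each such direction is nonnegative, so
$$\Big\|\sum_{i\in I}v_i\Psi_i\Big\|^2\ge2\sum_{i\in I}v_i^2s_i^2.$$
The Gram matrix of $(\Psi_i/s_i)_{i\in I}$ therefore has at least $|I|-k-1$ eigenvalues that are at least $2$. It is positive semidefinite, with trace strictly less than $|I|$. Hence $2(|I|-k-1)<|I|$, which gives $|I|\le2k+1$. At most $k$ coordinates equal $1$, so $\lambda$ has at most $3k+1$ atoms. ∎

*Proof of Theorem 1.*

**Step 1.** (*A general estimate.*) Suppose we have a probability measure $\pi$ and functions $\ell_y(x)\ge0$, continuous in $(x,y)$, such that for all $x,x'\in\operatorname{supp}\mu$,
$$\int\ell_y(x)\,\pi(dy)=1,\qquad\int|\ell_y(x)-\ell_y(x')|^2\,\pi(dy)\le L^2|x-x'|^2.\tag{5}$$

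Take an optimal $k$-point quantizer of $\mu$, with a Borel Voronoi partition $(C_j)$. Let $\hat x$ be the center assigned to $x$. Let $\Pi$ be conditional expectation onto this partition in $L^2(\mu)$, and define
$$\Phi(y)=\Big(\int_{C_j}\ell_y\,d\mu\Big)_{j\le k},\qquad\Psi(y)=(I-\Pi)\ell_y\in L^2(\mu).$$
Then $\int\Psi\,d\pi=0$. Expressing each conditional variance through two independent copies and omitting null cells, we get
$$\int\|\Psi\|^2d\pi\le L^2\sum_j\frac1{2\mu(C_j)}\iint_{C_j\times C_j}|x-x'|^2\,\mu(dx)\mu(dx')\le L^2\mathcal G_k(\mu).$$

Take $\lambda$ from Lemma 1 and put $h=\int\ell_y\,\lambda(dy)$. Matching $\Phi$ gives $\Pi h=1$. In particular, $h\mu$ is a probability measure and $h-1=\int\Psi\,d\lambda$. For every $1$-Lipschitz $f$,
$$\int f\,(h-1)\,d\mu=\int\big(f(x)-f(\hat x)\big)(h(x)-1)\,\mu(dx)\le\mathcal G_k(\mu)^{1/2}\,\|h-1\|_{L^2(\mu)}.$$
Letting $\varepsilon\to0$, the infimum of $W_1(h\mu,\mu)$ over these $h$ is at most
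$$\sqrt2\,L\,\mathcal G_k(\mu)/\sqrt k.\tag{6}$$

**Step 2.** (*Part (a).*) Let $z_1,\dots,z_N$ be the centers of a cover by $N=\mathcal N(\mu,r)$ balls of radius $r$. Take
$$\pi(y)=\frac1N\sum_j\varphi(y-z_j),\qquad\ell_y(x)=\frac{\varphi(y-x)}{\pi(y)}.$$
The first condition in (5) holds, and $h\in\mathcal H_{3k+1}$.

Put $E_u(y)=e^{y\cdot u-|u|^2/2}$, so that $\langle E_u,E_{u'}\rangle_{L^2(\gamma)}=e^{u\cdot u'}$. The derivative of $u\mapsto E_u$ in a unit direction $v$ has squared norm
$$(1+(u\cdot v)^2)e^{|u|^2}\le e^{2|u|^2}.$$
Choose $j$ with $|x-z_j|\le r$, and use $\pi(y)\ge\varphi(y-z_j)/N$. If $|x-x'|\le1$, then
$$\int|\ell_y(x)-\ell_y(x')|^2\,\pi(dy)\le N\|E_{x-z_j}-E_{x'-z_j}\|_{L^2(\gamma)}^2\le Ne^{2(1+r)^2}|x-x'|^2.$$
If $|x-x'|>1$, the left side is at most $\int(\ell_y(x)^2+\ell_y(x')^2)\,\pi(dy)\le2Ne^{r^2}$, so the final bound still holds. Thus (5) holds with $L=\sqrt N\,e^{(1+r)^2}$, and (6) proves (a).

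**Step 3.** (*Part (b).*) Center the ball at the origin, so that $|x|\le R\le1$. Take $\pi=\gamma$ and $\ell_y(x)=e^{-|x|^2/2}\cosh(y\cdot x)$. Each atom of $\lambda$ gives two seeds, so $h\in\mathcal H_{6k+2}$.

Here $\int\ell_y(x)\ell_y(x')\,\gamma(dy)=\cosh(x\cdot x')$. The derivative in a unit direction $v$ has squared norm
$$\sinh(|x|^2)+(x\cdot v)^2\cosh(|x|^2)\le eR^2.$$
So (5) holds with $L=\sqrt e\,R$. Since $\sqrt{2e}<3$, (6) proves (b). ∎

## C Proofs of Proposition 2 and Theorem 2

### C.1 Proof of Proposition 2

**Step 1.** (*The sign matrix.*) A $D\times D$ matrix of rank at most $2q$ is the product of a $D\times2q$ matrix and a $2q\times D$ matrix. Its entries are quadratic polynomials in $v=4qD=D^2/64$ variables. By (F2), these matrices have at most $(1024e)^{D^2/64}$ sign patterns.

By Hoeffding's inequality, a uniformly random sign matrix agrees with a fixed pattern in more than $3D^2/4$ places with probability at most $e^{-D^2/8}$. Since $\log(1024e)<8$, a union bound gives $S$ with the following property. Every real matrix $B$ of rank at most $2q$ has $S_{ij}B_{ij}\le0$ for at least a quarter of the pairs $(i,j)$.

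**Step 2.** (*Separation.*) Points with different $j$ differ by $\sqrt2\rho_2$ in the second block. Distinct points with the same $j$ are at distance $\sqrt2\rho_1$. Every point has norm at least $\rho_2$.

**Step 3.** (*The error.*) Write $x_{ij}=u_i+v_j$ for the two summands in the statement, so that $u_i\cdot v_j=\theta S_{ij}$. For $h\in\mathcal H_q$ we have $h(x_{ij})=e^{-\theta S_{ij}}V_{ij}$, where
$$V_{ij}=\sum_{l=1}^qa_l\,e^{y_l\cdot u_i-|u_i|^2/2}\,e^{y_l\cdot v_j-|v_j|^2/2}.$$
The matrix $V$ has rank at most $q$. Hence $B_{ij}=V_{ij}-\cosh\theta$ has rank at most $q+1\le2q$, and
$$h(x_{ij})-1=e^{-\theta S_{ij}}\big(B_{ij}-S_{ij}\sinh\theta\big).$$
Whenever $S_{ij}B_{ij}\le0$, the absolute value is at least $e^{-\theta}\sinh\theta$. This is at least $\theta/3$ because $\theta\le1$. ∎

### C.2 Proof of Theorem 2

We place $N$ copies of the example far apart on a line. Apply Proposition 2 with $q=\lceil6K/N\rceil$ and $\rho_1=\rho_2=r/3$. Then $|x_{ij}|\le r$ and $\theta=r^2/(9\sqrt D)$. Put $\beta=g/r^2$, and choose $\Lambda\ge1$ so that
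$$e^{-\Lambda^2}ND^2/\beta\le\theta/12.$$
On $\mathbb R^{2D}\times\mathbb R$, define
$$\mu=\big[(1-\beta)\delta_0+\beta\operatorname{Unif}\{x_{ij}\}\big]\otimes\operatorname{Unif}\{\Lambda,2\Lambda,\dots,N\Lambda\}.$$
The centers $(0,l\Lambda)$ show that $\mathcal N(\mu,r)\le N$ and $\mathcal G_N(\mu)\le g$. The support is $r/3$-separated.

Let $h\in\mathcal H_K$ satisfy $\int h\,d\mu=1$. Then, for every $i,j$,
$$\sum_{l=1}^Nh(x_{ij},l\Lambda)\le ND^2/\beta.\tag{7}$$
For a seed with last coordinate $z$, let $l_*\in\{1,\dots,N\}$ minimize $|z-l_*\Lambda|$. Call the seed *near* copy $l$ if $|l-l_*|\le1$.

If $l\ge l_*+2$, then $z\le(l_*+\frac12)\Lambda$, so
$$(z-l\Lambda)^2-(z-l_*\Lambda)^2=(l-l_*)\Lambda\big((l+l_*)\Lambda-2z\big)\ge2\Lambda^2.$$
The case $l\le l_*-2$ is symmetric. Thus a seed that is not near copy $l$ contributes at $(x_{ij},l\Lambda)$ at most $e^{-\Lambda^2}$ times its contribution at $(x_{ij},l_*\Lambda)$. By (7), all such seeds together contribute at most $\theta/12$.

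Each seed is near at most three copies, so at least half of the copies have at most $q$ near seeds. On each of these copies, the near seeds define a function in $\mathcal H_q$. By Proposition 2, $|h-1|\ge\theta/3-\theta/12=\theta/4$ on a quarter of the points $x_{ij}$ of that copy. Now (4) gives
$$W_1(h\mu,\mu)\ge\frac r6\cdot\frac\beta8\cdot\frac\theta4=\frac{rg}{1728\sqrt D}.$$
Since $D\le1792K/N$, the theorem follows from (3). ∎

## D Proof of Proposition 3

Constants in this proof depend only on $n$ and $R$. Let $D$ be the least integer with $D^n\ge2\,n!\,K$. The symmetric $n$-tensors on $\mathbb R^D$ then form a space of dimension $\binom{D+n-1}{n}\ge2K$.

For parameters $(a_i,y_i)_{i\le K}$, define the moment error
$$H(x)=\sum_ia_i(y_i\cdot x)^{2n}-\mathbb E(Z\cdot x)^{2n}=\langle B,x^{\otimes2n}\rangle,$$
where $B=\sum_ia_iy_i^{\otimes2n}-\mathbb EZ^{\otimes2n}$.

**Step 1.** (*The moment error is large in many directions.*) Choose orthonormal symmetric $n$-tensors $A_1,\dots,A_K$ orthogonal to all the $y_i^{\otimes n}$. By (F4),
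$$\langle B,A_s\otimes A_s\rangle=-\mathbb E\langle A_s,Z^{\otimes n}\rangle^2\le-1.$$
The tensors $A_s\otimes A_s$ are orthonormal, so $\|B\|^2\ge K$. Applying (F4) to the symmetric tensor $B$ gives $\mathbb EH(Z)^2\ge K$. The Paley–Zygmund inequality and the fourth moment bound in (F4) then give
$$\mathbb P\big(|H(Z)|\ge\sqrt K/2\big)\ge\tfrac9{16}\,9^{-2n}.$$

By Chebyshev's inequality, $\mathbb P(|Z|^2>2D)\le2/D$. Put
$$\alpha=\tfrac14\,9^{-2n},\qquad\tau=\tfrac12\sqrt K\,(2D)^{-n}\ge cK^{-1/2}.$$
Since $H$ is homogeneous, the uniform unit vector $U=Z/|Z|$ satisfies
$$\mathbb P(|H(U)|\ge\tau)\ge2\alpha\tag{8}$$
for all large $K$ and every choice of parameters.

**Step 2.** (*Few directions suffice for all seeds.*) There are $v=K(D+1)$ parameters. For fixed $u$, the expression $H(u)^2-\tau^2$ is a polynomial of degree at most $4n+2$ in them.

Draw $M=Av$ independent uniform unit vectors $u_1,\dots,u_M$, where $A$ is a large integer depending only on $n$. By (F2), (F3) and (8), the probability that some choice of parameters has $|H(u_s)|\ge\tau$ for fewer than $\alpha M$ indices is at most
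$$4\big(16e(4n+2)A\,e^{-A\alpha^2/8}\big)^v\le\tfrac14.$$

For $s\ne t$, the spherical cap bound gives $\mathbb P(|u_s\cdot u_t|>1/2)\le2e^{-D/8}$. Also $M^2e^{-D/8}\to0$, because $D\ge K^{1/n}$. For large $K$ we can therefore fix directions such that:

1. $|u_s\cdot u_t|\le1/2$ whenever $s\ne t$;
2. for every choice of parameters, $|H(u_s)|\ge\tau$ for at least $\alpha M$ indices $s$.

**Step 3.** (*The point set.*) Put $J=\lceil\log_2K\rceil$ and $Q=4J^2$, and define
$$\mathcal X=\{(j/Q)Ru_s:\ 1\le s\le M,\ j\in\mathbb Z,\ 1\le|j|\le Q\}.$$
Then $|\mathcal X|=2QM\le CK^{1+1/n}(\log K)^2$. Distinct points of $\mathcal X\cup\{0\}$ on one line are at distance at least $R/Q$. By property 1, a nonzero point on one line is at distance at least $\sqrt3R/(2Q)$ from every other line. This proves the separation claim.

**Step 4.** (*A moment error forces an error on the line.*) Let $h(x)=e^{-|x|^2/2}F(x)$, where $F(x)=\sum_ia_ie^{y_i\cdot x}$ and $a_i\ge0$. Fix $u=u_s$ with $|H(u)|\ge\tau$, and put
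$$\varepsilon=\max_{1\le|j|\le Q}\big|h\big((j/Q)Ru\big)-1\big|.$$
We claim that $\varepsilon\ge cK^{-1/2}J^{-4n}$, and may assume $\varepsilon\le1$.

Consider the entire function $G(t)=F(tRu)-e^{t^2R^2/2}$. For complex $|t|\le1$, positivity of the coefficients and convexity of $F$ give
$$|F(tRu)|\le F\big((\operatorname{Re}t)Ru\big)\le\max\{F(Ru),F(-Ru)\}\le2\sqrt e.$$
Thus $|G|\le5$ on the unit disk. Let $P$ be the Taylor polynomial of $G$ of degree $J$ at $0$. Cauchy's estimates give
$$|G-P|\le5\cdot2^{-J}\le5/K\qquad\text{on }[-1/2,1/2].$$

At the nonzero grid points $j/Q$ we have $|G|\le2\varepsilon$. Every point of $[-1/2,1/2]$ is within $1/Q$ of such a grid point in the same interval. With the supremum norm on this interval, (F5) gives
$$\|P\|_\infty\le2\varepsilon+\frac5K+\frac{2J^2}{Q}\|P\|_\infty.$$
Since $Q=4J^2$, it follows that $\|P\|_\infty\le4\varepsilon+10/K$.

For large $K$ we have $J\ge2n$, so $P^{(2n)}(0)=G^{(2n)}(0)=R^{2n}H(u)$. Applying (F5) $2n$ times gives
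$$R^{2n}\tau\le(2J^2)^{2n}(4\varepsilon+10/K).$$
Because $\tau\ge cK^{-1/2}$, the term $10/K$ can be absorbed for large $K$. This proves the claim.

By property 2, at least $\alpha M$ of the $2QM$ points have error at least $cK^{-1/2}J^{-4n}$. Averaging over $\mathcal X$ completes the proof. ∎

## E Proofs of Theorem 3 and the Corollaries

### E.1 Upper bounds in Theorem 3

Apply Theorem 1(a) with $r=R$ and $k=\lfloor(K-1)/3\rfloor$. This proves the bound for $\mathcal Q_m(R)$. For $\mu\in\mathcal L_m(R)$, it suffices to show that for large $k$,
$$\mathcal G_k(\mu)\le C_mR^2(k/\log k)^{-2/m}.\tag{9}$$

Let $J=\lceil\log_2k\rceil$ and $k'=\lfloor k/(J+1)\rfloor$. For $j=0,\dots,J$, cover the ball of radius $2^j$ about $0$ in $\mathbb R^m$ by $k'$ balls of radius $C_m2^j(k')^{-1/m}$. Use the images under $\Gamma$ of all the centers as a quantizer.

If $|\zeta|\le2^J$, then $\Gamma(\zeta)$ is within $2C_mR\max(1,|\zeta|)(k')^{-1/m}$ of this quantizer. The event $|\zeta|>2^J$ has probability at most $k^{-2}$, and on it the distance is at most $2R$. Taking second moments proves (9).

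### E.2 Lower bounds in Theorem 3

The classes increase with $R$, so assume $R\le1$. Choose $n>2/\eta$, and take $\mathcal X$ from Proposition 3. For a constant $\kappa\in(0,1]$ depending only on $m$, put
$$\beta=\kappa|\mathcal X|^{-2/m},\qquad\mu=(1-\beta)\delta_0+\beta\operatorname{Unif}(\mathcal X).$$

For $k\le|\mathcal X|$, a single center at the origin gives $\mathcal G_k(\mu)\le\beta R^2\le R^2k^{-2/m}$. For larger $k$ the distortion is zero. Hence $\mu\in\mathcal Q_m(R)$.

Next choose $|\mathcal X|$ nonzero points of $2\mathbb Z^m$, all of norm at most $C_m|\mathcal X|^{1/m}$, where $C_m\ge1$. Map them bijectively onto $\mathcal X$, and map $0$ to $0$. This map is $R$-Lipschitz, since its arguments are $2$-separated and its range has diameter at most $2R$. Extend it to $\mathbb R^m$ with the same Lipschitz constant by Kirszbraun's theorem, and compose with the projection onto the ball of radius $R$.

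Let $\zeta$ be uniform on the chosen lattice points with probability $\beta$, and zero otherwise. For $\kappa=C_m^{-2}$ we have $\mathbb E|\zeta|^2\le1$. Hence $\mu\in\mathcal L_m(R)$ as well.

By (3), (4) and Proposition 3,
$$\mathcal E_K(\mu)\ge c\beta K^{-1/2}(\log K)^{-4n-4}\ge c'K^{-\frac12-\frac2m-\frac2{mn}}(\log K)^{-4n-4-4/m}.$$
Both $2/(mn)$ and $1/n$ are smaller than $\eta$. The claimed bounds on the error, the number of atoms and the dimension follow for large $K$. ∎

### E.3 Proof of Corollary 1

For (a), apply Theorem 1(a) with $r=1$ and $k=\lfloor(K-1)/3\rfloor\ge K/6$. We have $\mathcal N(\mu,1)\le N_T$ and $\mathcal G_k(\mu)\le(k/N_T)^{-2/m}$, which gives the bound.

For (b), assume $R\le1$. Apply Proposition 2 with
$$q=K,\qquad\rho_1=RD^{-1/m}/3,\qquad\rho_2=RD^{-2/m}/3,$$
and let $\mu$ be uniform on the $x_{ij}$. One ball of radius $RD^{-1/m}$ covers the support. So do the $D$ balls of radius $RD^{-2/m}$ centered at the points $\rho_1(e_i,0)$. At smaller radii, $D^2$ balls suffice. Thus $\mu\in\mathcal C_m(R)$, and (4) gives
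$$\mathcal E_K(\mu)\ge\frac{\rho_2\theta}{24}=\frac{R^3}{648}\,D^{-\frac12-\frac5m}.$$
Since $D=256K$ and $m\ge1$, this proves (b). ∎

### E.4 Proof of Corollary 2

Suppose $\mu$ has at most $K$ atoms. Apply (F1) under $\gamma$ to the functions $y\mapsto e^{y\cdot x-|x|^2/2}$ for $x\in\operatorname{supp}\mu$. Each has integral $1$, so some $h\in\mathcal H_K$ equals $1$ on the support.

For the second statement, assume $R\le1$ and take the uniform measure on the set of Proposition 3, with $n>1/\eta$. Then apply (4). ∎

## F Early Stopping and Fixed Dimension

### F.1 Proof of Proposition 1

With $Z$ independent of $(X,Y)$, the Brownian bridge formula shows that $\nu_\delta$ is the law of
$$X+\frac\delta T(Y-X)+\sqrt{\delta(1-\delta/T)}\,Z.$$
This also verifies that $\nu_\delta\to\nu_0$ in $W_1$. Couple $X$ optimally with $X'\sim\mu$, independently of $Z$, and represent $\mu_\delta$ by $X'+\sqrt\delta Z$. The coefficients of $Z$ differ by at most $\delta/\sqrt T$. This proves the first inequality.

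For the second, let $P_x$ be the posterior of $X_0$ given $X_\delta=x$. Nonnegativity of the relative entropy of $P_x$ with respect to $\mu$ gives
$$\int\frac{|x-z|^2}{2\delta}\,P_x(dz)\le-\log\int e^{-|x-z|^2/(2\delta)}\,\mu(dz)\le\frac{\operatorname{dist}(x,\operatorname{supp}\mu)^2}{2\delta}+\log\frac1{\mu_*}.$$
By (2), $\nu_0=\int P_x\,\nu_\delta(dx)$. The mean distance to $\operatorname{supp}\mu$ under $\nu_\delta$ is at most $W_1(\nu_\delta,\mu)$. Therefore
$$W_1(\nu_0,\nu_\delta)\le W_1(\nu_\delta,\mu)+\sqrt{2\delta\log(1/\mu_*)}.$$
Using the triangle inequality and $W_1(\mu_\delta,\mu)\le\sqrt{\delta d}$, we obtain
$$W_1(\nu_0,\mu)\le2W_1(\nu_\delta,\mu_\delta)+2\sqrt{\delta d}+\sqrt{2\delta\log(1/\mu_*)},$$
which implies the claim. ∎

### F.2 Proof of Remark 2

Take $T=1$, with the support in the ball of radius $R$ about $0$. By (F1), some nonnegative measure $\lambda$ with at most $\binom{n+d}{d}+1$ atoms agrees with $\gamma$ on polynomials of degree at most $n$ and on $|y|^{n+1}e^{R|y|}$.

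Put $h(x)=e^{-|x|^2/2}\int e^{y\cdot x}\,\lambda(dy)$. For fixed $d$ and $R$, Taylor's theorem gives
$$\sup_{|x|\le R}|h(x)-1|\le\frac{2R^{n+1}}{(n+1)!}\,\mathbb E\big[|Z|^{n+1}e^{R|Z|}\big]\le n^{-n/2}e^{O(n)}.$$
Divide $h$ by $\int h\,d\mu$, and take $n$ of order $K^{1/d}$. By (3), the error decays faster than every power of $K$. ∎
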